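\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remarks}
\numberwithin{equation}{section}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\T{\mathcal{T}}
\def\G{\mathcal{G}}
\def\GL{\mathcal{GL}}
\def\E{\mathcal{E}}
\def\e{\varepsilon}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Approximate diagonalization via congruence]{Approximate simultaneous diagonalization via congruence within a logarithmic factor of the optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
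We give a randomized polynomial time algorithm for \emph{approximate} simultaneous diagonalization via congruence. Given arbitrary complex symmetric $n\times n$ matrices $A_1,\ldots,A_m$ and a number $K\geq1$, it finds a non-singular $P$ for which the matrices $P^TA_jP$ are nearly as diagonal as any transformation of condition number at most $K$ can make them. The least squares error is within a factor $O(\sqrt{\log 2n\,\log 2K})$ of the best such error, up to an arbitrarily small additive term. No eigenvalue gap, definiteness, well-conditioned linear combination or bound on the noise is assumed. We also show how to find a near-optimal approximation by a simultaneously diagonalizable family with an unknown common kernel.
\end{abstract}

\maketitle

\section{Introduction}

Our aim is to compute, for arbitrary complex symmetric $n\times n$ matrices $A_1,\ldots,A_m$, a non-singular matrix $P$ that makes all the $P^TA_jP$ nearly as diagonal as possible. We measure the error by
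\begin{equation}\label{cost}
\Delta_A(P)=\min\Big\{\Big(\sum_{j=1}^m\|P^TA_jP-D_j\|^2\Big)^{1/2}:\ D_j\text{ diagonal},\ \sum_{j=1}^mD_j^*D_j=I\Big\},
\end{equation}
where $\|\cdot\|$ is the Frobenius norm. The constraint on the $D_j$ fixes the scale of the columns of $P$, without which the error would vanish as $P\to0$.

The exact problem, simultaneous diagonalization via congruence (SDC), was solved by Bustamante, Mellon and Velasco \cite{BMV}. They split off the common kernel of the $A_j$, invert a member of the remaining pencil, and arrive at a problem of similarity. Their paper closes by pointing to the approximate problem and to the role that kernels should play in it. Neither of their steps is stable: a small perturbation can destroy the common kernel, and every member of the pencil may be ill-conditioned.

The approximate problem has a large literature, going back to the Jacobi methods of \cite{BBM,CS} and, for non-unitary transformations, to \cite{Pham,Ye2}. As He and Kressner observe \cite{HK2}, the optimization methods in use are not guaranteed to reach a global minimum. For real orthogonal transformations they proved that diagonalizing a random linear combination loses a factor $O(mn^{3.5})$ \cite[Theorem 8]{HK1}. For congruence they obtained bounds to first order in the noise, near a real SDC family with non-singular pencil \cite[Section 4]{HK2}. The related analyses of tensor decomposition in \cite{BCMV,GVX} require separated components and noise that is inverse polynomial in the dimension and the condition number.

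We prove a guarantee that holds for every input. Given $K\geq1$ and $0<\delta<1$, our algorithm runs in time polynomial in $n$, $m$, $\log 2K$ and $\log(1/\delta)$. It returns $P$ with condition number $\cond P\leq32K$ such that, with probability at least $1/2$,
\begin{equation}\label{intro}
\Delta_A(P)\leq C\sqrt{\log 2n\,\log 2K}\,\inf_{\cond P_0\leq K}\Delta_A(P_0)+\delta .
\end{equation}
Here $C$ is an absolute constant. This is Theorem \ref{main} below. Theorem \ref{kernel} treats data lying near an SDC family with a common kernel.

The main motivation is blind source separation. In the method of \cite{Ye1}, recalled in \cite{BMV}, one observes $A_j=Q^T(D_j+E_j)Q$. The matrix $Q$ describes the mixing, the diagonal $D_j$ are statistics of independent sources, and the $E_j$ account for sampling error and residual dependence. With the sources scaled as in \eqref{cost}, the true separating matrix $Q^{-1}$ has error at most $\e=(\sum_j\|E_j\|^2)^{1/2}$. By \eqref{intro}, an error $O(\sqrt{\log2n\,\log2K}\,\e)+\delta$ can be reached efficiently whenever $\cond Q\leq K$, whatever the $E_j$ are. Nearly collinear mixtures, and sources of very unequal strength, cost only a logarithm.

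The proof has two parts. We first solve the problem for unitary $P$, by relaxing orthonormal bases to tight frames and rounding. We then reduce the general problem to the unitary one by decreasing the function
\begin{equation}\label{f}
f_A(P)=\sum_{j=1}^m\|P^TA_jP\|^2-4\log|\det P|.
\end{equation}
Norm reduction of this kind is classical, in eigenvalue computation \cite{Eb}, invariant theory \cite{KN} and operator scaling \cite{Gu}. The distance travelled under scaling is also the theme of \cite{KLLR}. For our purpose, however, minimizing $f_A$ outright can lose a factor of order $\sqrt n/\log n$ (Example \ref{example}). The key is Theorem \ref{stable}: if the singular values of $P$ are confined to a range of ratio $O(K)$, the loss is only $O(\sqrt{\log2K})$, in every dimension.

Section \ref{sec2} fixes notation. Section \ref{sec3} contains the proofs, the resulting procedure and the example. Section \ref{sec4} discusses what remains open.

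\section{Notation}\label{sec2}

We write $\M_{n,r}$ for the complex $n\times r$ matrices, $\GL_n$ for the invertible $n\times n$ matrices, and $\T_n$ for the $m$-tuples $A=(A_1,\ldots,A_m)$ of complex symmetric $n\times n$ matrices. Products and transposes of tuples are taken termwise, so that $XAY=(XA_jY)_j$, and we put $\|A\|^2=\sum_j\|A_j\|^2$. The $ik$ entries of the $A_j$ form a vector $a_{ik}\in\C^m$, with Euclidean norm $|a_{ik}|$, and
\[
\off(A)=\Big(\sum_{i\neq k}|a_{ik}|^2\Big)^{1/2}.
\]
The diagonal entries of a diagonal tuple $D$ are written $d_i\in\C^m$.

The spectral norm is $\|\cdot\|_2$, and $\cond V$ is the ratio of the largest to the smallest singular value of a matrix $V$ of full column rank. For $0<\alpha\leq\beta$, let $\G(\alpha,\beta)$ be the set of $P\in\GL_n$ with all singular values in $[\alpha,\beta]$. Let $H_n=1+\frac12+\cdots+\frac1n$. The letter $C$ denotes absolute constants.

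\begin{definition}
A tuple $A\in\T_n$ is \emph{balanced} if $\sum_jA_j^*A_j=I$.
\end{definition}

This property is preserved by unitary congruence. A diagonal tuple is balanced precisely when $|d_i|=1$ for all $i$. Hence, for $B=P^TAP$,
\begin{equation}\label{explicit}
\Delta_A(P)^2=\off(B)^2+\sum_i(|b_{ii}|-1)^2.
\end{equation}

\begin{definition}
For $1\leq r\leq n$ and $\kappa\geq1$, let $\mathcal S(r,\kappa)$ be the set of tuples $VDV^T$, where $V\in\M_{n,r}$ has $\cond V\leq\kappa$ and $D\in\T_r$ is diagonal and balanced.
\end{definition}

Every non-zero SDC tuple lies in some $\mathcal S(r,\kappa)$. The number $r$ is its maximum pencil rank in the sense of \cite{BMV}, and its common kernel has dimension $n-r$.

Running times count operations on real numbers. Elementary functions, singular value decompositions and Gaussian samples are taken as exact primitives. We use the following known facts; see \cite{Mi}, \cite[Theorem II.13]{DS} and \cite{NN}, respectively.

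\begin{theorem}\label{known}
\begin{enumerate}
\item[(i)] The Euclidean distance between the ordered lists of singular values of $X,Y\in\M_{n,r}$ is at most $\|X-Y\|$.
\item[(ii)] The smallest singular value of a $p\times q$ matrix of independent real standard Gaussians, $p\geq q$, is at least $\sqrt p-\sqrt q-t$ with probability at least $1-e^{-t^2/2}$, for every $t>0$.
\item[(iii)] Suppose that the feasible set of a semidefinite program contains a given ball of radius $r_0$ in the affine space of its constraints, and lies in a ball of radius $r_1$. Let $c$ be the norm of its objective. Then a feasible point with value within $\tau$ of the optimum can be found in time polynomial in the size of the program, $\log(2r_1/r_0)$ and $\log(2+cr_1/\tau)$.
\end{enumerate}
\end{theorem}

\section{Solving the approximate SDC problem}\label{sec3}

For $A\in\T_n$, $u\in\C^n$, $z\in\C^m$ and a Hermitian matrix $X$, put
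\[
\res_A(u,z)=\Big(\sum_j\|A_ju-z_j\bar u\|^2\Big)^{1/2},\qquad
\E_A(X)=\|AX-\bar XA\|^2 .
\]
Note that $\E_A$ is a quadratic form on the real space of Hermitian matrices, and that
\begin{equation}\label{phase}
\res_A(\omega u,\omega^2z)=\res_A(u,z)\quad\text{for }|\omega|=1 .
\end{equation}
For a diagonal tuple $D$ we have
\begin{equation}\label{diagE}
\E_D(X)=\sum_{i,k}|X_{ik}d_i-\overline{X_{ik}}d_k|^2 .
\end{equation}

\begin{lemma}\label{energy}
Let $Y$ have orthonormal columns $y_1,\ldots,y_r$ and let $\Pi=YY^*$. Then
\begin{enumerate}
\item[(i)] $\E_A(\Pi)=2\|(I-\bar\Pi)A\Pi\|^2$. In particular, $\E_A(uu^*)=2\min_z\res_A(u,z)^2$ for a unit vector $u$, and the minimum is attained at $z=u^TAu$.
\item[(ii)] $\sum_l\E_A(y_ly_l^*)=2\off(Y^TAY)^2+\E_A(\Pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $A\Pi-\bar\Pi A=(I-\bar\Pi)A\Pi-\bar\Pi A(I-\Pi)$. The two terms are orthogonal and are transposes of each other, which gives (i). Thus $\frac12\E_A(\Pi)=\|AY\|^2-\|Y^TAY\|^2$. Applying this also to each column $y_l$ and summing gives (ii).
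\end{proof}

\subsection{The problem for unitary transformations}

We begin by constructing a good basis for a subspace that is nearly invariant under a diagonal tuple. The pivoting rule is that of randomly pivoted Cholesky factorization \cite{CETW}. Columns of a projection are also used to build localized bases in \cite{DLY}. What we need is that the rule does not increase $\E_D$ on average.

\begin{lemma}\label{pivot}
Let $D\in\T_N$ be diagonal and let $\Pi$ be an orthogonal projection of rank $r$ on $\C^N$. In polynomial time one can find an orthonormal basis $y_1,\ldots,y_r$ of its range with
\[
\sum_l\E_D(y_ly_l^*)\leq2H_r\,\E_D(\Pi).
\]
\end{lemma}

\begin{proof}
Choose $i$ with probability $\Pi_{ii}/r$ and let $y=\Pi e_i/\sqrt{\Pi_{ii}}$. This is a unit vector in the range of $\Pi$, and $\mathbb E\,yy^*=\Pi/r$. Lemma \ref{energy}(i) with $z=d_i$, and \eqref{diagE}, give
\[
\mathbb E\,\E_D(yy^*)\leq\frac2r\sum_{i,k}|\Pi_{ki}d_k-\overline{\Pi_{ki}}d_i|^2=\frac2r\E_D(\Pi).
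\]
Expanding the quadratic form, we obtain
\[
\mathbb E\,\E_D(\Pi-yy^*)=\E_D(\Pi)-\frac2r\E_D(\Pi)+\mathbb E\,\E_D(yy^*)\leq\E_D(\Pi).
\]
Hence some $i$, which we find by trying all of them, satisfies
\[
\E_D(yy^*)+2H_{r-1}\E_D(\Pi-yy^*)\leq2H_r\E_D(\Pi),
\]
where $H_0=0$. Take $y_1=y$ and apply induction to the projection $\Pi-yy^*$.
\end{proof}

It follows that a tight frame of approximate solutions of $A_ju=z_j\bar u$, however redundant, can be turned into an orthonormal basis.

\begin{lemma}\label{frame}
Let $A\in\T_n$. Given $w_1,\ldots,w_N\in\C^n$ with $\sum_iw_iw_i^*=I$, and $d_1,\ldots,d_N\in\C^m$, one can find in polynomial time a unitary $U$ with
\[
\off(U^TAU)^2\leq2H_n\sum_i\res_A(w_i,d_i)^2 .
\]
\end{lemma}

\begin{proof}
Let $W$ have columns $w_i$, and let $D\in\T_N$ be diagonal with entries $d_i$. Then $WW^*=I$, so $\Pi=W^*W$ is a projection of rank $n$. Multiplying $AW-\bar WD$ on the right by $W^*$ and by $I-\Pi$ shows that
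\[
\sum_i\res_A(w_i,d_i)^2=\|AW-\bar WD\|^2=c_1^2+c_2^2,
\]
where $c_1=\|A-\bar WDW^*\|$ and $c_2^2=\|\bar WD(I-\Pi)\|^2=\frac12\E_D(\Pi)$.

Let the columns of $Y$ be the basis from Lemma \ref{pivot}. By Lemma \ref{energy}(ii), $\off(Y^TDY)^2\leq(2H_n-1)c_2^2$. The matrix $U=WY$ is unitary and $W^*U=Y$. Therefore
\[
\off(U^TAU)\leq c_1+\off(Y^TDY)\leq c_1+\sqrt{2H_n-1}\,c_2,
\]
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

To find a good frame we need a short list of candidates for the $d_i$. Put
\[
s(z)=\min_{\|u\|=1}\res_A(u,z),\qquad\dist(z,z')=\min_{|\omega|=1}|z-\omega z'| .
\]
The number $s(z)$ is the smallest singular value of a real-linear map, so it is computable. By \eqref{phase}, $|s(z)-s(z')|\leq\dist(z,z')$. We call a set \emph{$\rho$-separated} if $\dist\geq\rho$ between any two of its points.

\begin{lemma}\label{packing}
For $\rho>0$, a $2\rho$-separated subset of $\{z:s(z)\leq\rho\}$ has at most $4n$ points.
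\end{lemma}

\begin{proof}
Let $d_1,\ldots,d_N$ be such points, with $N\geq n$, and let $D$ be the diagonal tuple they define. There is $X\in\M_{n,N}$ with unit columns such that $\|AX-\bar XD\|^2\leq N\rho^2$. Take a polar decomposition $X=WS$, with $S=(X^*X)^{1/2}$, $WW^*=I$ and $W^*WS=S$. The tuple
\[
E=W^T(AX-\bar XD)=W^TAWS-\bar SD
\]
satisfies $\|E\|^2\leq N\rho^2$.

We now use a variant of the Araki--Yamagami inequality \cite{AY}. With $L=W^TAW-D$ and $Y=DS-\bar SD$,
\[
E+E^T=LS+\bar SL,\qquad E-E^T=LS-\bar SL+2Y .
\]
Since $S$ and $\bar S$ are positive semidefinite, $\tr(SL_j^*\bar SL_j)\geq0$ for every $j$. Thus $\|LS-\bar SL\|\leq\|LS+\bar SL\|$, and
\[
2\|Y\|\leq\|E-E^T\|+\|E+E^T\|\leq2\sqrt2\,\|E\| .
\]
By \eqref{diagE} and separation, $4\rho^2\sum_{i\neq k}|S_{ik}|^2\leq\|Y\|^2\leq2N\rho^2$. Finally, $\|S\|^2=N$, $0\leq S_{ii}\leq1$ and $S$ has rank at most $n$. Hence
\[
N/2\leq\sum_iS_{ii}^2\leq\tr S\leq\sqrt{nN}.\qedhere
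\]
\end{proof}

\begin{lemma}\label{list}
Let $0\neq A\in\T_n$ and $\tau>0$. In time polynomial in $n$, $2^m$ and $\log(2+\|A\|/\tau)$ one can list a set $Z\subset\C^m$, of vectors of norm at most $2\|A\|$, such that
\[
\dist(z,Z)\leq4s(z)+\tau\quad\text{whenever }s(z)\leq\|A\| .
\]
\end{lemma}

\begin{proof}
Let $\rho_l=2^{-l}\|A\|$. We construct sets $Z_l$ such that $s(z)\leq\rho_l$ implies $\dist(z,Z_l)\leq2\rho_l$. Since $|z|\leq s(z)+\|A\|$, we may take $Z_0=\{0\}$.

Given $Z_l$, put $\rho=\rho_{l+1}$. The cubic lattice of mesh $\rho\sqrt{2/m}$ in $\C^m=\R^{2m}$ has covering radius $\rho$. By comparison of volumes, it has at most $(18\pi e)^m$ points in any ball of radius $5\rho$. List the lattice points within Euclidean distance $5\rho$ of $Z_l$, keep those with $s\leq2\rho$, and let $Z_{l+1}$ be a maximal $\rho$-separated subset of the points kept. If $s(z)\leq\rho$, then some $\omega z$ with $|\omega|=1$ is within Euclidean distance $4\rho$ of $Z_l$. Its nearest lattice point is listed and kept, so $\dist(z,Z_{l+1})\leq2\rho$.

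By Lemma \ref{packing}, a maximal $4\rho$-separated subset of $Z_{l+1}$ has at most $4n$ points. After multiplication by suitable phases, the points of $Z_{l+1}$ therefore lie in $4n$ Euclidean balls of radius $4\rho$, at mutual distances at least $\rho$. Comparing volumes again gives $|Z_{l+1}|\leq4n\,9^{2m}$.

Stop at the first $l_0$ with $2\rho_{l_0}\leq\tau$, and let $Z=\bigcup_{l\leq l_0}Z_l$. Given $z$, take the largest $l\leq l_0$ with $s(z)\leq\rho_l$. Then either $2\rho_l\leq\tau$ or $2\rho_l<4s(z)$.
\end{proof}

We remove the exponential dependence on $m$ by a random projection in the manner of Johnson and Lindenstrauss. Such projections were used for joint diagonalization in \cite{KCL}.

\begin{theorem}\label{unitary}
Let $A\in\T_n$ and $\delta>0$, and let $\e$ be the minimum of $\off(U_0^TAU_0)$ over unitary $U_0$. In time polynomial in $n$, $m$ and $\log(2+\|A\|/\delta)$ one can compute a unitary $U$ such that, with probability at least $1/2$,
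\[
\off(U^TAU)\leq34\sqrt{H_n}\,\e+\delta .
\]
\end{theorem}

\begin{proof}
Assume $A\neq0$. We first allow time polynomial in $2^m$. Take $Z$ from Lemma \ref{list}. Write $w\in\C^n$ as $Jx$, where $x\in\R^{2n}$ and $J=(I\ \ \mathrm{i}I)$, so that $\res_A(w,z)^2=x^TQ_zx$ for a real symmetric matrix $Q_z$. Consider the program
\begin{equation}\label{sdp}
\text{minimize }\sum_{z\in Z}\tr(Q_zM_z)\quad\text{subject to}\quad\sum_{z\in Z}JM_zJ^*=I,
\end{equation}
over real positive semidefinite $2n\times2n$ matrices $M_z$. Feasible points satisfy $\sum_z\tr M_z=n$, and $M_z=I/(2|Z|)$ is feasible, so Theorem \ref{known}(iii) applies. Writing each $M_z$ as a sum of terms $xx^T$ turns a feasible point into a frame as in Lemma \ref{frame}, with $d_i\in Z$, whose sum of squared residuals is the value of the objective. Conversely, every such frame gives a feasible point.

Let $u_i$ be the columns of an optimal $U_0$ and let $\e_i=\res_A(u_i,u_i^TAu_i)$. Then $\sum_i\e_i^2=\e^2$ and $s(u_i^TAu_i)\leq\e_i\leq\|A\|$. By Lemma \ref{list} and \eqref{phase}, after changing the phase of $u_i$ there is $d_i\in Z$ with $\res_A(u_i,d_i)\leq5\e_i+\tau$. The optimum of \eqref{sdp} is therefore at most $(5\e+\sqrt n\tau)^2$. Solve it to within $\tau^2$ and apply Lemma \ref{frame}. For $\tau=\delta/(4\sqrt{2nH_n})$ this gives
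\begin{equation}\label{smallm}
\off(U^TAU)\leq5\sqrt{2H_n}\,\e+\delta/2 .
\end{equation}

For general $m$, let $m'=\lceil4(2+\sqrt{2\log(8n^2)})^2\rceil$. Let $G$ be a real $m'\times m$ matrix of independent centred Gaussians of variance $1/m'$, and write $G[A]$ for the $m'$-tuple with entries $Ga_{ik}$. This operation commutes with congruence. If $\|G[A]\|>4\|A\|$, return $I$. Otherwise apply the above algorithm to $G[A]$. The running time is as stated, because $2^{m'}$ is polynomial in $n$.

To analyse the error, use the basis $U_0$, in which $A=D+E$ with $D$ diagonal and $\|E\|=\e$. By Markov's inequality, the events $\|G[E]\|\leq2\e$ and $\|G[A]\|\leq4\|A\|$ fail with probability at most $1/4$ and $1/16$. For two diagonal entries of $D$, the real and imaginary parts of all vectors $x$ in their complex span lie in a real subspace of dimension at most $4$. By Theorem \ref{known}(ii) and a union bound, $|Gx|\geq|x|/2$ on all these spans, except with probability $1/8$.

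All three events hold with probability more than $1/2$. In that case $\E_D\leq4\E_{G[D]}$ by \eqref{diagE}. Lemma \ref{energy}(ii) then gives $\off(U^TDU)\leq2\off(U^TG[D]U)$ for every unitary $U$. The optimum for $G[A]$ is at most $2\e$, so \eqref{smallm} yields
\[
\off(U^TAU)\leq5\e+2\off(U^TG[A]U)\leq5\e+20\sqrt{2H_n}\,\e+\delta.\qedhere
\]
\end{proof}

\subsection{The problem for arbitrary non-singular transformations}

\subsubsection{Preliminaries: Restricted balancing.}

Recall the function $f_A$ from \eqref{f}. The next result shows that any $P$ which does about as well as $P_0$ for $f_A$ also does nearly as well for $\Delta_A$, after a unitary correction. The matrices $P$ and $P_0$ need not be close.

\begin{theorem}\label{stable}
Let $A\in\T_n$, $P,P_0\in\GL_n$ and $\eta,\lambda\geq0$. Suppose that $f_A(P)\leq f_A(P_0)+\eta$ and $P_0^{-1}P\in\G(e^{-\lambda},e^\lambda)$. Then there are a unitary $U$ and a balanced diagonal tuple $D$ with
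\[
\|P^TAP-U^TDU\|\leq5\sqrt{1+2\lambda}\;\Delta_A(P_0)+\sqrt\eta .
\]
\end{theorem}

\begin{proof}
Let $\e=\Delta_A(P_0)=\|P_0^TAP_0-D\|$, with $D$ balanced and diagonal. Take a singular value decomposition $P_0^{-1}P=U_1e^XU_2$, where $X=\diag(x_1,\ldots,x_n)$ and $|x_i|\leq\lambda$. Put
\[
B=U_1^TP_0^TAP_0U_1,\qquad B'=U_1^TDU_1,\qquad t_{ik}=x_i+x_k .
\]
Then $\|B-B'\|=\e$ and $P^TAP=U_2^Te^XBe^XU_2$. Since $B'$ is balanced and symmetric, the matrix $(|b'_{ik}|^2)$ is doubly stochastic, and so $4\sum_ix_i=2\sum_{i,k}t_{ik}|b'_{ik}|^2$. With $\varphi(t)=e^{2t}-1-2t$, this gives
\begin{equation}\label{identity}
f_A(P)-f_A(P_0)=\sum_{i,k}\varphi(t_{ik})|b_{ik}|^2-2\sum_{i,k}t_{ik}\big(|b'_{ik}|^2-|b_{ik}|^2\big).
\end{equation}
Denote the first sum by $\Phi$. For all real $t$,
\begin{equation}\label{phi}
\varphi(t)\geq(e^t-1)^2\qquad\text{and}\qquad\varphi(t)\geq\frac{2t^2}{1+|t|}.
\end{equation}
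The first inequality is equivalent to $e^t\geq1+t$. The second follows from the power series when $t\geq0$, and from $e^{-y}\geq(2-y)/(2+y)$ with $y=-2t$ when $t<0$.

Let $L=1+2\lambda$ and $\e_{ik}=|b_{ik}-b'_{ik}|$. We have $\big||b'_{ik}|^2-|b_{ik}|^2\big|\leq2|b_{ik}|\e_{ik}+\e_{ik}^2$. Also $|t_{ik}|\leq L$, and $t_{ik}^2\leq L\varphi(t_{ik})/2$ by \eqref{phi}. Hence \eqref{identity} and the Cauchy--Schwarz inequality give
\[
\Phi\leq\eta+4\e\Big(\sum_{i,k}t_{ik}^2|b_{ik}|^2\Big)^{1/2}+2L\e^2\leq\eta+2\e\sqrt{2L\Phi}+2L\e^2 .
\]
That is, $(\sqrt\Phi-\sqrt{2L}\,\e)^2\leq\eta+4L\e^2$, and so $\sqrt\Phi\leq(2+\sqrt2)\sqrt L\,\e+\sqrt\eta$. By the first inequality in \eqref{phi},
\[
\|e^XBe^X-B\|^2=\sum_{i,k}(e^{t_{ik}}-1)^2|b_{ik}|^2\leq\Phi .
\]
Therefore $\|e^XBe^X-B'\|\leq\e+\sqrt\Phi\leq5\sqrt L\,\e+\sqrt\eta$, and we take $U=U_1U_2$.
\end{proof}

We must now decrease $f_A$ while controlling the singular values. We use the Newton scheme developed for operator scaling in \cite{AGLOW,BFGOWW}, with a penalty chosen so that the same analysis applies.

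\begin{lemma}\label{newton}
Let $A\in\T_n$, $0<\alpha\leq\beta$, $R=\beta/\alpha$ and $0<\eta<1$, and suppose that $\alpha^2\|A\|\leq2\sqrt n$. In time polynomial in $n$, $m$, $\log2R$ and $\log(1/\eta)$ one can compute $P\in\G(\alpha/4,4\beta)$ such that
\[
f_A(P)\leq f_A(P_0)+\eta\quad\text{for all }P_0\in\G(\alpha,\beta).
\]
\end{lemma}

\begin{proof}
Put $\Gamma=4n+1+4n\log4R$, and let $p\geq n$ be the least integer with $2^p>\max\{\Gamma,4/\eta\}$. For positive definite $M$, let $\chi(M)$ be the trace of the $p$th symmetric power $\mathrm{Sym}^pM$. This is the sum of the $\binom{n+p-1}{p}\leq4^p$ monomials of degree $p$ in the eigenvalues of $M$, so
\[
\|M\|_2^p\leq\chi(M)\leq4^p\|M\|_2^p .
\]
Newton's identities compute $\chi(M)$ from $\tr M,\ldots,\tr M^p$. Thus $\chi$ and its first two derivatives can be evaluated in polynomial time. Define
\begin{equation}\label{F}
F(P)=f_A(P)+\chi\Big(\frac{PP^*}{8\beta^2}\Big)+\chi\Big(\frac{\alpha^2(PP^*)^{-1}}{8}\Big).
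\end{equation}
Then $F\geq f_A$ everywhere, $F\leq f_A+\eta/2$ on $\G(\alpha,\beta)$, and $F(PU)=F(P)$ for unitary $U$.

We first show that $F(P)\leq F(\alpha I)$ implies $P\in\G(\alpha/4,4\beta)$. Write $\|P\|_2=4\beta e^y$. From $F(\alpha I)\leq4n+1-4n\log\alpha$ and $|\det P|\leq\|P\|_2^n$ we get
\[
2^pe^{2py}+\big(\alpha^2\|P^{-1}\|_2^2/8\big)^p\leq\Gamma+4ny .
\]
If $y\geq0$, the first term alone exceeds the right side. So $y<0$. The second term is then less than $2^p$, which gives $\|P^{-1}\|_2<4/\alpha$.

Next, for Hermitian $X$, the function $t\mapsto F(Pe^{tX})$ is an affine function plus a finite sum
\[
\sum_\nu c_\nu e^{\omega_\nu t},\qquad c_\nu\geq0,\quad|\omega_\nu|\leq2p\|X\|_2 .
\]
For $f_A$ this follows by diagonalizing $X$, since $p\geq2$. For the first penalty, write $\chi(Pe^{2tX}P^*)=\tr(\mathrm{Sym}^p(e^{2tX})\,\mathrm{Sym}^p(P^*P))$ and compute the trace in an orthonormal eigenbasis of the first factor. The second penalty is treated in the same way.

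In particular, this function of $t$ is convex. Let $\ell(X)$ and $q(X)$ be its first and second derivatives at $0$. These are a linear form and a positive semidefinite quadratic form in $X$. Since $x^2/3\leq e^x-1-x\leq x^2$ for $|x|\leq1$,
\begin{equation}\label{model}
\ell(X)+\tfrac13q(X)\leq F(Pe^X)-F(P)\leq\ell(X)+q(X)\quad\text{for }\|X\|\leq\frac1{2p}.
\end{equation}

Put $N=2p\sqrt n\log4R$. Starting from $P=\alpha I$, repeat the following step. Minimize $\ell+q$ on the ball $\|X\|\leq1/(2p)$ to within $\eta/(12N)$, taking $X=0$ if the value found is positive, and replace $P$ by $Pe^X$. This minimization takes polynomial time, by diagonalizing $q$ and bisecting on the Lagrange multiplier. By \eqref{model}, $F$ never increases, so all iterates lie in $\G(\alpha/4,4\beta)$.

Fix $P_0\in\G(\alpha,\beta)$ and let $\gamma=F(P)-F(P_0)$. Initially $\gamma\leq\Gamma$. Take the polar decomposition $P^{-1}P_0=e^YU$. Then $\|Y\|\leq\sqrt n\log4R$, so $Y/N$ lies in the ball. Convexity and \eqref{model} give
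\[
\ell\Big(\frac Y{3N}\Big)+q\Big(\frac Y{3N}\Big)=\frac13\Big[\ell\Big(\frac YN\Big)+\frac13q\Big(\frac YN\Big)\Big]\leq\frac{F(Pe^{Y/N})-F(P)}3\leq-\frac\gamma{3N}.
\]
As long as $\gamma\geq\eta/2$, each step therefore decreases $\gamma$ by at least $\gamma/(6N)$. After $\lceil6N\log(2\Gamma/\eta)\rceil$ steps we have
\[
f_A(P)\leq F(P)\leq F(P_0)+\eta/2\leq f_A(P_0)+\eta.\qedhere
\]
\end{proof}

\subsubsection{The general case.}

We combine the two parts, assuming first that the scale of the best transformation is known.

\begin{lemma}\label{scale}
Let $A,\alpha,\beta,R$ be as in Lemma \ref{newton} and let $0<\delta<1$. In time polynomial in $n$, $m$, $\log2R$ and $\log(1/\delta)$ one can compute $P\in\G(\alpha/4,4\beta)$ such that, with probability at least $1/2$,
\[
\Delta_A(P)\leq C\sqrt{\log2n\,\log2R}\,\min_{P_0\in\G(\alpha,\beta)}\Delta_A(P_0)+\delta .
\]
\end{lemma}

\begin{proof}
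Let $P_0$ attain the minimum. Let $P_1$ be given by Lemma \ref{newton}, with $\sqrt\eta=\delta/(138\sqrt{H_n})$. By Theorem \ref{stable}, the tuple $P_1^TAP_1$ is within
\[
\e'=5\sqrt{1+2\log4R}\;\Delta_A(P_0)+\sqrt\eta
\]
of a balanced tuple that can be diagonalized by unitary congruence. Its norm is at most $32R^2\sqrt n$. Apply Theorem \ref{unitary} to it, with accuracy $\delta/4$, to obtain $U$. Put $P=P_1U$ and $B=P^TAP$. With probability at least $1/2$,
\[
\off(B)\leq34\sqrt{H_n}\,\e'+\delta/4 .
\]

Let $c_k=(\sum_i|b_{ik}|^2)^{1/2}$. For a balanced tuple these numbers equal $1$, so $\sum_k(c_k-1)^2\leq\e'^2$. Also $\sum_k(c_k-|b_{kk}|)^2\leq\off(B)^2$. By \eqref{explicit},
\[
\Delta_A(P)\leq2\off(B)+\e'\leq69\sqrt{H_n}\,\e'+\delta/2,
\]
which is the required bound.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{main}
Let $A\in\T_n$, $K\geq1$ and $0<\delta<1$. In time polynomial in $n$, $m$, $\log2K$ and $\log(1/\delta)$ one can compute $P\in\GL_n$ with $\cond P\leq32K$ such that, with probability at least $1/2$,
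\[
\Delta_A(P)\leq C\sqrt{\log2n\,\log2K}\,\inf_{\cond P_0\leq K}\Delta_A(P_0)+\delta .
\]
\end{theorem}

\begin{proof}
We may assume $A\neq0$. Put $\alpha_0=(2\sqrt n/\|A\|)^{1/2}$ and apply Lemma \ref{scale} for each of the pairs
\begin{equation}\label{pairs}
\alpha=2^{-l}\alpha_0,\qquad\beta=2K\alpha,\qquad0\leq l\leq\lceil\log_22K\rceil .
\end{equation}
Among the resulting matrices and $\alpha_0I$, return one with least $\Delta_A$. All of them have condition number at most $32K$.

If the infimum is at least $\sqrt n/2$, the bound $\Delta_A(\alpha_0I)\leq3\sqrt n$ suffices. Otherwise consider any $P_0$ with $\cond P_0\leq K$ and $\Delta_A(P_0)\leq\sqrt n/2$, and let $\sigma_0$ be its smallest singular value. A balanced tuple has norm $\sqrt n$, so
\[
\sigma_0^2\|A\|\leq\|P_0^TAP_0\|\leq\tfrac32\sqrt n,\qquad\tfrac12\sqrt n\leq\|P_0^TAP_0\|\leq K^2\sigma_0^2\|A\| .
\]
Thus $\alpha_0/(2K)\leq\sigma_0\leq\alpha_0$. These $P_0$ form a compact set, so the infimum is attained by one of them. For that $P_0$, one of the pairs \eqref{pairs} has $\alpha\leq\sigma_0\leq2\alpha$. Then $P_0\in\G(\alpha,\beta)$, and Lemma \ref{scale} gives the result.
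\end{proof}

\subsection{The problem for arbitrary pencil rank}

The criterion \eqref{cost} asks for $n$ non-zero diagonal vectors. When there are fewer sources than sensors, the underlying SDC tuple has a common kernel, which the noise conceals. It is then natural to fit the data directly, as in \cite{Ye2}. The following is an approximate form of the reduction from dimension $n$ to dimension $r$ in \cite{BMV}.

\begin{theorem}\label{kernel}
Let $0\neq A\in\T_n$, $1\leq r\leq n$, $\kappa\geq1$ and $0<\delta<1$. Let $\e$ be the distance from $A$ to $\mathcal S(r,\kappa)$. In time polynomial in $n$, $m$, $\log2\kappa$ and $\log(1/\delta)$ one can compute $\widehat A\in\mathcal S(r,32\kappa)$, with its factorization, such that with probability at least $1/2$,
\[
\|A-\widehat A\|\leq C\kappa^3\sqrt{\log2r\,\log2\kappa}\;\e+\delta\|A\| .
\]
\end{theorem}

\begin{proof}
Let the columns of $U\in\M_{n,r}$ be $r$ leading left singular vectors of the block row $(A_1\ \cdots\ A_m)$. Put $\Pi=UU^*$ and $\widetilde A=U^*A\bar U\in\T_r$. If $\widetilde A\neq0$, apply Lemma \ref{scale} to $\widetilde A$ for each of its pairs \eqref{pairs}, with $K=\kappa$ and accuracy $\delta'=\delta/(128\kappa^2)$. Each output $P$ gives a candidate
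\[
\widehat A=(UP^{-T})D'(UP^{-T})^T,
\]
where $D'$ is a balanced diagonal tuple nearest to $P^T\widetilde AP$. Add one element of $\mathcal S(r,1)$ of norm $\delta\|A\|$, and return the candidate closest to $A$. The added candidate suffices if $\|A\|\leq11\kappa^3\e$, so assume $\|A\|>11\kappa^3\e$.

The set $\mathcal S(r,\kappa)\cup\{0\}$ is closed, so $\e=\|A-VDV^T\|$ for some $VDV^T\in\mathcal S(r,\kappa)$. Let $\sigma$ be the smallest singular value of $V$. Since $\sigma^2\sqrt r\leq\|VDV^T\|\leq\kappa^2\sigma^2\sqrt r$, our assumption gives
\begin{equation}\label{sigma}
10\kappa\e\leq\sigma^2\sqrt r\leq2\|A\| .
\end{equation}

The block row formed from $VDV^T$ has rank $r$. By Theorem \ref{known}(i), $\|(I-\Pi)A\|\leq\e$. Hence
\[
\|A-U\widetilde AU^T\|=\|A-\Pi A\Pi^T\|\leq2\e .
\]
As $D$ is balanced and diagonal, $\|XD\|=\|X\|$ for every matrix $X$ with $r$ columns. Therefore
\[
\sigma\|(I-\Pi)V\|\leq\|(I-\Pi)VDV^T\|\leq2\e .
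\]
The matrix $V_1=U^*V$ has the same singular values as $\Pi V$. Raise those below $\sigma$ to $\sigma$, and call the result $V_2$. By Theorem \ref{known}(i), $\|V_2-V_1\|\leq2\e/\sigma$, and the singular values of $V_2$ lie in $[\sigma,\kappa\sigma]$. It follows that
\[
\|\widetilde A-V_2DV_2^T\|\leq\e+2\kappa\sigma\|V_2-V_1\|\leq5\kappa\e .
\]

Thus $P_0=V_2^{-T}$ has $\cond P_0\leq\kappa$ and, by \eqref{sigma}, $\Delta_{\widetilde A}(P_0)\leq5\kappa\e/\sigma^2\leq\sqrt r/2$. As in the proof of Theorem \ref{main}, one of the pairs has $P_0\in\G(\alpha,\beta)$ and $2\alpha\geq1/(\kappa\sigma)$. The corresponding output satisfies $\|P^{-1}\|_2\leq4/\alpha\leq8\kappa\sigma$. With probability at least $1/2$,
\[
\|A-\widehat A\|\leq2\e+\|P^{-1}\|_2^2\,\Delta_{\widetilde A}(P)\leq2\e+64\kappa^2\sigma^2\Big(C\sqrt{\log2r\,\log4\kappa}\;\frac{5\kappa\e}{\sigma^2}+\delta'\Big).
\]
By \eqref{sigma}, the term in $\delta'$ is at most $\delta\|A\|$.
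\end{proof}

\subsection{A procedure for the approximate SDC problem}

Given $A$, $K$ and $\delta$, the algorithm of Theorem \ref{main} carries out the following steps for each pair \eqref{pairs} and keeps the best result.

\begin{enumerate}
\item Decrease the function \eqref{F} by Newton steps to obtain $P_1$.
\item Replace $P_1^TAP_1$ by $O(\log2n)$ Gaussian linear combinations of its members.
\item Build the list $Z$ of Lemma \ref{list} and solve \eqref{sdp} to obtain a tight frame.
\item Round the frame to a unitary $U$ by Lemma \ref{frame}, and set $P=P_1U$.
\end{enumerate}

\begin{remark}
The error is computable from \eqref{explicit}, so the best of $k$ independent runs fails with probability at most $2^{-k}$. No linear combination of the $A_j$ is ever inverted, so there is no need to find one of maximum rank.

Theorems \ref{main} and \ref{kernel} also hold for real symmetric matrices and real transformations. In the proofs, take all vectors and matrices to be real, omit the phases, replace $\dist$ by the Euclidean distance on $\R^m$, and replace $J$ by $I$.
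\end{remark}

The following example shows that the penalty in step (1) is needed, and that Theorem \ref{stable} is close to sharp.

\begin{example}[$n=2N$, $m=3$]\label{example}
Let $N$ be large and $k=\lceil\log_2N\rceil$. Define real $N\times N$ matrices $S$ and $T$ by
\[
Se_i=u_ie_{i+1}\quad(1\leq i<N),\qquad Te_{i+k}=(-1)^ik^{-1/2}e_i\quad(1\leq i\leq N-k),
\]
with all other columns zero. Here $u_i\geq0$, and $ku_i^2$ is the number of $l\in\{1,\ldots,N-k\}$ with $l\leq i<l+k$. Thus $u_i\leq1$, with equality for $k\leq i\leq N-k$. This choice makes $M=S^TS+T^TT$ equal to $SS^T+TT^T$, and $M$ is diagonal. Let $w>0$ be sufficiently small in terms of $N$, and put
\[
(X_1,X_2,X_3)=\big((I-w^2M)^{1/2},\,wS,\,wT\big),\qquad A_j=\begin{pmatrix}0&X_j\\X_j^T&0\end{pmatrix}.
\]
The tuple $A$ is balanced. The calculation leading to \eqref{identity}, with $B'=B$, shows that $I$ minimizes $f_A$ over $\GL_n$. It also shows that $P^TAP$ is unitarily congruent to $A$ for every minimizer $P$.

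Let $G=\diag(2^{-1},\ldots,2^{-N})$. Congruence by $G^{-1}\oplus G$ replaces $(X_1,X_2,X_3)$ by $(X_1,2wS,2^{-k}wT)$. This triple is within $O(w\sqrt k)$ of $(1+4w^2)^{-1/2}(I,2w\Omega,0)$, where $\Omega$ is the cyclic shift. Since $\Omega$ is unitary, the symmetric tuple formed from the last triple is unitarily congruent to a balanced diagonal tuple. Hence
\[
\Delta_A(P_0)=O(w\sqrt k)\quad\text{for some }P_0\in\G(2^{-N},2^N).
\]

Now let $\theta=\min_U\off(U^TAU)$ over unitary $U$. Comparison with the tuple formed from $(I,0,0)$ gives $\theta=O(w\sqrt N)$. Let $A'$ be a tuple at distance $\theta$ from $A$ that can be diagonalized by unitary congruence. For $j=2,3$, the matrices $L_j'=(A_1')^{-1}A_j'$ are normal and commute. They lie within $O(\theta)$ of $L_j=A_1^{-1}A_j$, and $\|L_j\|_2\leq2w$. Move the eigenvalues of $L_j'$ radially into the disc of radius $2w$. This is the nearest point map onto the convex set $\{\|\cdot\|_2\leq2w\}$, so it does not increase the distance to $L_j$. It also preserves commutativity. Therefore
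\[
\|L_2L_3-L_3L_2\|=O(w\theta).
\]
On the other hand, $\|(ST-TS)e_{i+k}\|=2/\sqrt k$ for $k\leq i\leq N-2k$. The commutator thus has norm at least $w^2\sqrt{N/k}$, and
\[
\theta\geq\frac{\sqrt N}{C\log N}\,\Delta_A(P_0).
\]

Taking $P=I$ and $\lambda=N\log2$, we see that the factor in Theorem \ref{stable} cannot be improved beyond order $\sqrt\lambda/\log\lambda$. Moreover, on the input $P_0^TAP_0$, for which $K=1$ suffices, unrestricted minimization of \eqref{f} followed by the best unitary transformation loses a factor of order at least $\sqrt n/\log n$.
\end{example}

\section{Discussion}\label{sec4}

We have shown that approximate diagonalization via congruence can be solved in polynomial time, for every input, up to a factor that is logarithmic in both the dimension and the condition number. The degree of the polynomial is large, because of the list in Lemma \ref{list}, and we have not analysed rounding errors. A faster way to produce the tight frame would be the main step towards a practical method.

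Example \ref{example} limits what balancing can achieve, but it is not a lower bound for all algorithms. We do not know whether either logarithm in Theorem \ref{main} can be removed.

In Theorem \ref{kernel} the strengths of the sources are absorbed into $V$, so $\kappa$ reflects their spread as well as the angles between the columns of $V$. It would be interesting to obtain a bound for the direct fit that depends on the angles alone.

\end{document}
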